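# The Worst-Case Cost of Local Hessians in Distributed Primal-Dual Methods with $n$ Dual Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed primal-dual methods in which each node preconditions its step by its local Hessian plus a common scalar damping. The dual update may be any linear time-invariant rule, shared by all nodes, that stores $n$ vectors per node and is driven by one Laplacian product per iteration. For $n=1$ this family contains the second-order specializations of the Unifying Primal-Dual Proximal (UPP) framework with uniform damping. Consider smooth, strongly convex local objectives with condition number $\kappa\ge2$, and a Laplacian with condition number $\gamma$. On every ring, in dimension at least four, we prove that every such method has time constant $\Omega(\kappa\gamma^{1/(2n+1)})$ in the worst case over problems and initial states. We also construct a method with time constant $\mathcal O(\kappa\gamma^{1/(2n+1)}+\gamma)$ on every connected network. The constants depend only on $n$, and the bounds match when $\kappa\ge\gamma^{2n/(2n+1)}$. Since EXTRA attains $\mathcal O(\kappa+\gamma)$, for $\kappa\ge\gamma$ the Hessians cause a polynomial worst-case slowdown on rings, which no fixed amount of dual memory removes.

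## I. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^N f_i(x), \tag{1}$$

where $f_i$ is held by node $i$ of a connected network and nodes exchange vectors with their neighbors only.

Ou and Lu [1] collect many methods for (1) in their UPP framework, whose main design freedom is a time-varying proximal term. A constant term gives first-order methods such as EXTRA [2]. A term built from local Hessians gives DQM [3], SoPro [4] and the method UPP-SC-SO of [1], which is the fastest in their experiments. Newton tracking [5] has the same form. In [1], a linear rate under the Polyak-Łojasiewicz (P-Ł) condition is obtained only for the first-order branch of the framework.

The published guarantees for the second-order branch are weak. Suppose the local Hessians lie between $m\mathbf I$ and $M\mathbf I$, and put $\kappa=M/m$. EXTRA needs $\mathcal O(\kappa+\gamma)$ iterations per digit of accuracy [6]. The convergence conditions in [3] and [7] (the latter extends [4]) ask for damping of order $M^2/m$, which costs order $\kappa^2$ iterations per digit. The bound for Newton tracking also contains $\kappa^2$; see the comparison in [8]. General variable-metric theory typically needs summable changes of the metric [9], and does not apply. Algorithm-independent lower bounds [10]–[12] cannot explain the gap, because they apply equally with and without Hessians.

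One might expect a better dual update to close the gap, for instance a smaller dual step, dual momentum, or a filter on the dual variable. We determine how much such changes can achieve. Our contributions are as follows, with constants depending only on $n$.

1. **A lower bound for all time-invariant dual updates.** On rings, with $d\ge4$ and $\kappa\ge2$, every method of Section III-A with $n$ dual vectors has worst-case time constant $\Omega(\kappa\gamma^{1/(2n+1)})$. The hard objectives are $C^\infty$ and strongly convex, so they satisfy the smoothness and P-Ł assumptions of [1].
2. **A matching method.** We give $n$ forgetting factors that yield time constant $\mathcal O(\kappa\gamma^{1/(2n+1)}+\gamma)$ on every connected network. For $\kappa\ge\gamma^{2/3}$, the best tuning of second-order UPP on rings therefore has time constant $\Theta(\kappa\gamma^{1/3})$.
3. **The least admissible damping.** In the same family, on rings with $d\ge4$, the least damping that gives linear convergence for every $m>0$ is $\Theta(M\gamma^{1/(2n+1)})$.

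Several tools are borrowed. The instability is a parametric resonance, a phenomenon studied for primal-dual learning in [13]. Rotating orbits serve as counterexamples to heavy-ball acceleration in [14]. Our counting argument is in the spirit of Bode's gain-phase relation [15], and geometrically spaced filters are a standard way to hold a phase in a band [16]. The upper bound uses Zames–Falb multipliers [17], the homotopy argument of [18] and exponential weights as in [19]. The key step of the lower bound is Lemma 1: unequal local Hessians let a fixed network imitate Laplacian eigenvalues smaller than any it has.

Section II states the assumptions. Section III defines the methods, and Section IV relates them to existing ones. Section V presents the results, Section VI concludes, and Section VII contains the proofs.

**Table I.** Worst-case time constants.

| Method | Local Hessians | Dual vectors | Time constant |
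|---|---|---|---|
| EXTRA [6] | no | 1 | $\mathcal O(\kappa+\gamma)$ |
| Newton tracking [5], [8] | yes | 1 | $\mathcal O(\kappa^2+\kappa\sqrt\gamma+\gamma^{3/2}/\kappa)$ |
| **Every method (2)–(4), on rings** | yes | $n$ | $\Omega(\kappa\gamma^{1/(2n+1)})$ |
| **Algorithm 1, on every network** | yes | $n$ | $\mathcal O(\kappa\gamma^{1/(2n+1)}+\gamma)$ |

*Notation:* The Euclidean norm is $|\cdot|$. We write $\mathbf x=(x_1,\dots,x_N)$ and $\tilde f(\mathbf x)=\sum_if_i(x_i)$, and $N\times N$ matrices act on the node index. We identify $\mathbb C^2$ with the first four coordinates of $\mathbb R^d$. The symbols $\lesssim,\gtrsim,\asymp,\mathcal O,\Omega,\Theta$ hide positive constants that depend only on $n$.

## II. Problem Formulation

**Assumption 1.** Each $f_i$ is twice continuously differentiable with $m\mathbf I\preceq\nabla^2f_i\preceq M\mathbf I$, where $m>0$ and $\kappa=M/m\ge2$.

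We write $\mathbf x^*$ for the vector in which every node holds the minimizer of (1).

**Assumption 2.** The matrix $\mathbf L$ is symmetric, positive semi-definite and supported on the edges and the diagonal. Its null space is $\operatorname{span}(\mathbf 1_N)$, its largest eigenvalue is $1$, and its smallest nonzero eigenvalue is $\lambda=1/\gamma$.

The next assumption is needed only for the lower bounds.

**Assumption 3.** Each eigenvalue of $\mathbf L$ has a complex eigenvector whose entries have modulus one. Consecutive nonzero eigenvalues differ by a factor of at most $4$.

The normalized Laplacian of every ring satisfies Assumption 3. Its eigenvectors are the Fourier vectors, and its eigenvalues are proportional to $\sin^2(\pi j/N)$.

## III. Algorithm Development

### A. Hessian-preconditioned methods with $n$ dual vectors

Fix $n\ge1$, a damping $D>-m$, and arbitrary real numbers $\rho_0,\theta_j,\sigma_j,\alpha_{jl}$ for $0\le j,l<n$. They may depend on $m$, $M$ and the network. The method is

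$$\mathbf x^{k+1}=\mathbf x^k-\big(D\mathbf I+\nabla^2\tilde f(\mathbf x^k)\big)^{-1}\big(\nabla\tilde f(\mathbf x^k)+\mathbf u^k\big), \tag{2}$$

$$\mathbf u^k=\rho_0\mathbf L\mathbf x^k+\sum_j\theta_j\mathbf q_j^k, \tag{3}$$

$$\mathbf q_j^{k+1}=\sum_l\alpha_{jl}\mathbf q_l^k+\sigma_j\mathbf L\mathbf x^k. \tag{4}$$

As in [1], a start is *admissible* if each dual vector $\mathbf q_j^0$ sums to zero over the nodes, while $\mathbf x^0$ is arbitrary. The dual update is summarized by the transfer function

$$K(z)=\rho_0+\theta^{\mathsf T}(z\mathbf I-\alpha)^{-1}\sigma,$$

a proper rational function with at most $n$ poles and at most $n$ zeros.

The *time constant* $\mathcal T$ is the least $T\ge1$ such that

$$\limsup_{k\to\infty}|\mathbf x^k-\mathbf x^*|^{1/k}\le1-1/T$$

for every problem satisfying Assumption 1 and every admissible start. If there is no such $T$, then $\mathcal T=\infty$.

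### B. A method with geometrically spaced forgetting factors

Set

$$\zeta=\frac{\gamma^{-1/(2n+1)}}{4n},\qquad \beta=\frac{\zeta}{4096\,n},\qquad D=\frac{4M}{\beta}-\frac M2, \tag{5}$$

and let $\omega_0=0$ and $\omega_j=\beta\zeta^{2(n-j)}$ for $1\le j\le n$. The numerical constants are not optimized.

> **Algorithm 1.** At iteration $k$, each node $i$ performs the following steps.
>
> 1. Exchange $x_i^k$ with the neighbors and form $y_i^k=(\mathbf L\mathbf x^k)_i$.
> 2. Set $x_i^{k+1}=x_i^k-(D\mathbf I+\nabla^2f_i(x_i^k))^{-1}\big(\nabla f_i(x_i^k)+\frac M\beta y_i^k+\sum_{j=0}^{n-1}q_{j,i}^k\big)$.
> 3. Set $q_{j,i}^{k+1}=(1-\omega_j)q_{j,i}^k+My_i^k$ for $j=0,\dots,n-1$.

The vector $\mathbf q_0$ is the usual multiplier, and the others are leaky copies of it. None of the parameters depends on $m$.

## IV. Existing Algorithms as Specializations

1) *Second-order UPP.* In [1], take both weight matrices equal to $\mathbf L$ and take $\mathbf G^k=(D\mathbf I+\nabla^2\tilde f(\mathbf x^k))^{-1}$. This gives

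$$\mathbf x^{k+1}=\mathbf x^k-\mathbf G^k(\nabla\tilde f(\mathbf x^k)+\theta\mathbf q^k+\rho\mathbf L\mathbf x^k),\qquad \mathbf q^{k+1}=\mathbf q^k+\rho\mathbf L\mathbf x^{k+1}.$$

With $\mathbf q_0^k=\mathbf q^k-\rho\mathbf L\mathbf x^k$, this is (2)–(4) with $n=1$ and $K(z)=\rho+\theta\rho z/(z-1)$. Algorithm 1 with $n=1$ is the case $\rho=M/\beta-M$, $\theta=\beta/(1-\beta)$.

2) *SoPro, Newton tracking and DQM.* SoPro with scalar damping and Newton tracking are the case $\theta=1$. So are DQM and UPP-SC-SO on regular graphs, with $\mathbf L$ the mixing matrix they apply.

**Remark 1.** The analysis of UPP-SC in [1, Theorem 3] does not cover these methods. It requires $\mathbf B^k=(\mathbf G^k)^{-1}-\rho\mathbf L\succ0$ and $\rho\lambda\ge9\lambda_{\max}(\mathbf B^k)$. If $\mathbf G^k$ is block diagonal, the first condition makes the $i$-th block of $(\mathbf G^k)^{-1}$ exceed $\rho L_{ii}\mathbf I$. Testing $\mathbf B^k$ on a consensus vector then gives $\lambda_{\max}(\mathbf B^k)>\rho\operatorname{tr}(\mathbf L)/N\ge\rho\lambda/2$, so the second condition fails.

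## V. Convergence Analysis

### A. Lower bound

In this subsection, Assumptions 1–3 hold and $d\ge4$. We take the realization $(\alpha,\sigma,\theta)$ of $K$ to be minimal, so the eigenvalues of $\alpha$ are the poles of $K$. Nothing is lost: the original method reproduces every trajectory of a minimal realization from an admissible start. Put

$$p=D+m,\qquad r=\frac{M-m}2,\qquad c=p+r,\qquad\delta=\frac rc,\qquad A=\frac{\mathcal T}{\kappa}.$$

The matrices $D\mathbf I+\nabla^2f_i$ have eigenvalues in $[c-r,c+r]$. The first lemma shows that along a spiral they can act as any complex number in the open disc with this diameter.

**Lemma 1.** Let $\mu'$ be an eigenvalue of $\mathbf L$, and let $b\in(0,1]$ and $h\in(m,M)$. Let $Q,z\in\mathbb C$ satisfy $|Q-c|<r$ and $|z|>1$, with $z$ not a pole of $K$. Suppose that

$$Q(z-1)+h+b\mu'K(z)=0,\qquad b(1-b)|\mu'K(z)|^2<(h-m)(M-h). \tag{6}$$

If $\mu'=0$, all references to $K$ are omitted. Then there are $C^\infty$ objectives satisfying Assumption 1, and an admissible start, for which $|\mathbf x^k|$ grows like $|z|^k$. The Hessians can be made Lipschitz with any prescribed positive constant.

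*Proof.* See Appendix A. ∎

For $b<1$, the network in (6) behaves as if it had the eigenvalue $b\mu'$. This is what defeats small dual steps.

Next, we describe the size of $K$ near $z=1$. Write $s=z-1$ and, for $K\not\equiv0$,

$$K(1+s)=k_0s^{-e}\,\frac{\prod_i(1-s/\xi_i)}{\prod_i(1-s/\xi_i')},\qquad \Phi(t)=|k_0|t^{-e}\,\frac{\prod_i\max\{1,t/|\xi_i|\}}{\prod_i\max\{1,t/|\xi_i'|\}},$$

where $\xi_i,\xi_i'$ are the nonzero zeros and poles in the variable $s$. We call the at most $2n$ numbers $|\xi_i|,|\xi_i'|$ *corners*. Let $\nu(t)$ be the number of poles minus the number of zeros in $|s|<t$, counted with multiplicity.

The function $\Phi$ is continuous. Between corners it is proportional to $t^{-\nu(t)}$, and $|\nu|\le n$. If $R$ exceeds a suitable constant and $(t/R,Rt)$ contains no corner, then expanding each factor gives

$$K(1+s)=k_t\,s^{-\nu(t)}\big(1+\mathcal O(1/R)\big)\quad\text{for }\tfrac t4\le|s|\le4t, \tag{7}$$

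with a constant $k_t$ of modulus $\Phi(t)t^{\nu(t)}$.

**Lemma 2.** Suppose $\mathcal T<\infty$. Then:

(i) $M/2\le p\le m\mathcal T$. Hence $A\ge\frac12$, $c\le2p\le2AM$ and $\delta\ge1/(8A)$.

(ii) $K$ has a pole at $z=1$.

(iii) $\lambda\Phi(1/\mathcal T)\gtrsim M$.

(iv) There are $C_1,C_2\ge1$, depending only on $n$, and $t^\dagger\in[2,C_2]$ such that $\Phi(t^\dagger)\le C_1ct^\dagger$.

*Proof.* See Appendix B. ∎

Thus $\lambda\Phi$ has to fall from order $M$ to order $c/\gamma$. The next lemma forbids long uninterrupted descents.

**Lemma 3.** There are $\eta\in(0,1)$ and $B>1$, depending only on $n$, with the following property. Suppose $\mathcal T<\infty$ and

$$\frac{8}{\eta\kappa}\le t\le t^\dagger,\qquad \Phi(t)\ge ct,\qquad\lambda\Phi(t)\le\eta^2\delta M. \tag{8}$$

If $\nu(t)=1$, there is a corner in $(\delta t/B,Bt/\delta)$. If $\nu(t)\ge2$, there is a corner in $(t/B,Bt)$.

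*Proof.* See Appendix C. ∎

Roughly speaking, each pole of $K$ pays for a fall by a factor $A^2$. The total fall is at least of order $\gamma/A$, which explains the exponent below.

**Theorem 1.** Suppose Assumptions 1–3 hold and $d\ge4$. Every method (2)–(4) with $n$ dual vectors satisfies

$$\mathcal T\gtrsim\kappa\,\gamma^{1/(2n+1)}.$$

The bound persists if the objectives are restricted to $C^\infty$ functions whose Hessians have any prescribed positive Lipschitz constant.

*Proof.* See Appendix D. ∎

### B. Matching upper bound

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $\varepsilon=\min\{\beta/(16\kappa),\ \beta^2\zeta^{2n-1}\}$. From every admissible start, Algorithm 1 satisfies

$$|\mathbf x^k-\mathbf x^*|\le C(1-\varepsilon)^k\Big(|\mathbf x^0-\mathbf x^*|+|\mathbf q_0^0+\nabla\tilde f(\mathbf x^*)|+\sum_{j\ge1}|\mathbf q_j^0|\Big),$$

where $C$ depends only on $n,m,M,\gamma$. Consequently,

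$$\mathcal T\lesssim\kappa\,\gamma^{1/(2n+1)}+\gamma.$$

The same holds if the matrices $D\mathbf I+\nabla^2\tilde f(\mathbf x^k)$ are replaced by arbitrary symmetric matrices with eigenvalues in $[D,D+M]$.

*Proof.* See Appendix E. ∎

The last statement covers sampled or outdated Hessians whose eigenvalues stay in $[0,M]$.

**Corollary 1.** Suppose Assumptions 2 and 3 hold and $d\ge4$.

(i) For $\kappa\ge\max\{2,\gamma^{2n/(2n+1)}\}$, the best time constant among the methods (2)–(4) is $\Theta(\kappa\gamma^{1/(2n+1)})$.

(ii) Fix $M$. If a single method (2)–(4) has $\mathcal T<\infty$ for every $m\in(0,M/2]$, then $D\gtrsim M\gamma^{1/(2n+1)}$. Algorithm 1 attains this order.

*Proof.* Part (i) and the attainment in (ii) follow from Theorems 1 and 2 and (5). The necessity in (ii) is proved in Appendix D. ∎

## VI. Conclusion

We have shown that, on rings and for large $\kappa$, local Hessians multiply the best worst-case time constant of the methods (2)–(4) by $\Theta(\gamma^{1/(2n+1)})$ relative to the $\mathcal O(\kappa)$ of EXTRA. Tuning the dual step of UPP reaches the exponent $1/3$ and cannot go further. Each additional dual vector lowers the exponent without additional communication.

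These are global worst-case statements. They do not exclude faster convergence near a solution or on benign problems, such as those tested in [1]. The bounds need not match for $\kappa<\gamma^{2n/(2n+1)}$. The lower bound does not address primal momentum, time-varying or node-dependent coefficients, or guarantees for one prescribed initial state.

## VII. Appendix

We repeatedly use the following observation. Let $z$ not be a pole of $K$ and let $\mathbf x^k=z^k\mathbf X$. Then $\mathbf q_j^k=[(z\mathbf I-\alpha)^{-1}\sigma]_j\,\mathbf L\mathbf x^k$ solves (4), is admissible at $k=0$, and gives

$$\mathbf u^k=K(z)\mathbf L\mathbf x^k. \tag{9}$$

If $\mathbf L\mathbf X=0$, we take all dual vectors to be zero, for any $z$.

### A. Proof of Lemma 1

(i) *A linear spiral.* Let $Z=\mu'K(z)$, and define the orthonormal vectors

$$X=(\sqrt{1-b},\sqrt b),\qquad X'=(\sqrt b,-\sqrt{1-b})$$

in $\mathbb C^2$. Put $w=\sqrt{b(1-b)}\,Z$. Let $H$ be the Hermitian operator whose matrix in the basis $(X,X')$ is

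$$\begin{pmatrix}h&\bar w\\ w&M+m-h\end{pmatrix}.$$

Both $H-m\mathbf I$ and $M\mathbf I-H$ have positive trace and determinant $(h-m)(M-h)-|w|^2>0$. So the eigenvalues of $H$ lie in $(m,M)$. The equation in (6) gives

$$Q(z-1)X+HX+(0,Z\sqrt b)=-bZX+wX'+(0,Z\sqrt b)=0. \tag{10}$$

Let $\varphi$ be an eigenvector of $\mathbf L$ for $\mu'$ with $|\varphi_i|=1$. Define

$$U_i=\operatorname{diag}(1,\varphi_i),\qquad H_i=U_iHU_i^*,\qquad x_i^k=z^kU_iX.$$

The first coordinate of $x_i^k$ is the same at all nodes. Hence (9) gives $u_i^k=z^kU_i(0,Z\sqrt b)$, and (10) becomes

$$Q\,(x_i^{k+1}-x_i^k)=-(H_ix_i^k+u_i^k). \tag{11}$$

We view $H_i$ as a real symmetric $4\times4$ matrix and extend it to $\mathbb R^d$ by $h\mathbf I$.

(ii) *Hessians that act as $Q$.* Write $Q=c+r'e^{\mathrm i\vartheta}$ with $0\le r'<r$. Fix a node $i$ and let $v_k=x_i^{k+1}-x_i^k$. The vectors $v_k$ and $e^{\mathrm i\vartheta}v_k$ have equal length. So there is a symmetric orthogonal matrix $S_k$, a reflection or the identity, with $S_kv_k=e^{\mathrm i\vartheta}v_k$. The matrix $T_k=\frac{M+m}2\mathbf I+r'S_k$ has eigenvalues in $\{\frac{M+m}2\pm r'\}\subset(m,M)$, and

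$$(D\mathbf I+T_k)v_k=Qv_k. \tag{12}$$

(iii) *Interpolation.* The points $x_i^k$, $k\ge0$, are at mutual distance at least $|z|-1$. Take a smooth $\psi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For small $\epsilon>0$, let

$$\psi(y)=\psi_0\Big(\epsilon\log\frac{3|y|}{|z|-1}\Big),\qquad\psi(0)=1.$$

Then $\psi$ is smooth, and $|y||\nabla\psi(y)|$ and $|y|^2\|\nabla^2\psi(y)\|$ are $\mathcal O(\epsilon)$. Define

$$f_i(x)=\tfrac12\langle H_ix,x\rangle+\tfrac12\sum_k\psi(x-x_i^k)\big\langle(T_k-H_i)(x-x_i^k),\,x-x_i^k\big\rangle .$$

The summands have disjoint supports. On the $k$-th support,

$$\nabla^2f_i=(1-\psi)H_i+\psi T_k+\mathcal O(\epsilon M).$$

Thus Assumption 1 holds for small $\epsilon$. Moreover, $\nabla f_i(x_i^k)=H_ix_i^k$ and $\nabla^2f_i(x_i^k)=T_k$. By (11) and (12), the spiral is a trajectory of (2)–(4).

The third derivatives of $f_i$ are bounded. Replacing $f_i(x)$ by $R^2f_i(x/R)$ multiplies the trajectory by $R$ and divides that bound by $R$. ∎

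### B. Proof of Lemma 2

Take $f_i(x)=\frac h2|x|^2$ with $h\in[m,M]$, and let $\mu$ be an eigenvalue of $\mathbf L$ with eigenvector $\varphi$. By (9), each solution $z$ of

$$(D+h)(z-1)+h+\mu K(z)=0 \tag{13}$$

yields the trajectory $x_i^k=z^k\varphi_i$. Hence every such solution has $|z|\le1-1/\mathcal T$.

(i) Taking $\mu=0$ and $h=m$ gives $1-m/p\le1-1/\mathcal T$, that is, $p\le m\mathcal T$.

Suppose $p<M/2$. Choose a real $Q$ slightly above $p$ and $h$ slightly below $M$, so that $z=1-h/Q<-1$. Lemma 1 with $\mu'=0$ and $b=1$ then contradicts $\mathcal T<\infty$. The remaining claims follow from $M/4\le r\le M/2$.

(ii) Take $f_i(x)=\frac m2|x-a_i|^2$ with the $a_i$ not all equal. Since $\mathbf x^k\to\mathbf x^*$, we have $\mathbf L\mathbf x^k\to0$. By (2), $\mathbf u^k\to-\nabla\tilde f(\mathbf x^*)\ne0$.

Let $\pi$ be the characteristic polynomial of $\alpha$. By the Cayley–Hamilton theorem, applying $\pi$ of the forward shift to $\mathbf u$ gives a fixed finite combination of shifts of $\mathbf L\mathbf x$. Passing to the limit yields $\pi(1)=0$. By minimality, $1$ is a pole of $K$.

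(iii) Let $P=D+M\le2c\le4p$. By (13), the rational function

$$\frac{\lambda K(1+s)}{Ps+M+\lambda K(1+s)}$$

has no pole in $|s|<1/\mathcal T$. By (ii), it equals $1$ at $s=0$. The maximum principle gives, on every circle $|s|=t\le1/(8\mathcal T)$, a point where its modulus is at least $1$. At that point

$$\lambda|K|\ge\tfrac12|Ps+M|\ge M/4,$$

because $Pt\le m/2$.

There are at most $2n$ corners. So we can choose $t\le1/(8\mathcal T)$ with $t\gtrsim1/\mathcal T$ for which (7) gives $|K|\asymp\Phi(t)$ on $|s|=t$. Since $|\nu|\le n$, we conclude that $\lambda\Phi(1/\mathcal T)\asymp\lambda\Phi(t)\gtrsim M$.

(iv) By (13) with $\mu=1$, the function $(Ps+M)/(Ps+M+K(1+s))$ has no pole in $|s|\ge2$. It equals $1$ at infinity. So on every circle $|s|=t\ge2$ there is a point with $|K|\le2|Ps+M|\lesssim ct$. Choose $t^\dagger\ge2$ with $t^\dagger\lesssim1$ far enough from the corners that $|K|\asymp\Phi(t^\dagger)$ on that circle. ∎

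### C. Proof of Lemma 3

Suppose that (8) holds, that $\nu=\nu(t)\ge1$, and that the stated interval contains no corner. We produce a solution of (6), which contradicts $\mathcal T<\infty$.

Let $\mu_0=ct/\Phi(t)\le1$.

- If $\mu_0\ge\lambda$, let $\mu=\mu'$ be an eigenvalue in $[\mu_0,4\mu_0]$, which exists by Assumption 3, and let $b=1$.
- If $\mu_0<\lambda$, let $\mu=\mu_0$, $\mu'=\lambda$ and $b=\mu_0/\lambda$.

In both cases $\mu=b\mu'$. The number $t'=t(\mu/\mu_0)^{1/(\nu+1)}\in[t,2t]$ satisfies $\mu|k_t|(t')^{-\nu}=ct'$. Put $h=\eta rt$. If $\eta\le1/C_2$, then (8) gives $2m\le h\le M/2$.

*Case $\nu=1$.* As $s$ ranges over the arc $|s|=t'$, $\operatorname{Re}s>0$, the number $\mu k_ts^{-2}$ covers the circle of radius $c$ except for one point. Choose $s$ on this arc with $|\mu k_ts^{-2}+c|<r/4$, and set $Q=-(h+\mu K(1+s))/s$. By (7) with $R=B/\delta$,

$$|Q-c|\le r/4+\mathcal O(c\delta/B)+\eta r<r$$

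for small $\eta$ and large $B$.

*Case $\nu\ge2$.* The equation $cs+\mu k_ts^{-\nu}=0$ has $\nu+1\ge3$ equally spaced roots of modulus $t'$. One of them, $s_0$, has $|\arg s_0|\le\pi/3$. With $s=s_0w$, the left side equals $cs_0(w-w^{-\nu})$.

On the circle $|w-1|=1/(4n)$, this expression has modulus $\gtrsim ct'$, since the other roots of $w^{\nu+1}=1$ are at distance at least $2/n$ from $1$. By (7), it differs there from $cs+h+\mu K(1+s)$ by $\mathcal O((\eta+1/B)ct')$. For small $\eta$ and large $B$, Rouché's theorem gives a zero $s$ of the latter function inside the circle. This zero has $\operatorname{Re}s>0$. Set $Q=c$.

In both cases, $z=1+s$ has $|z|>1$, is not a pole of $K$, and satisfies the equation in (6). The inequality in (6) is immediate if $b=1$. Otherwise, (7) and (8) give

$$b(1-b)\lambda^2|K(z)|^2\le\mu_0\lambda|K(z)|^2\lesssim ct\cdot\lambda\Phi(t)\le\eta^2rtM=\eta hM.$$

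For small $\eta$, the left side is therefore less than $hM/4\le(h-m)(M-h)$. ∎

### D. Proof of Theorem 1 and Corollary 1(ii)

We may assume $\mathcal T<\infty$. Only quadratics and the objectives of Lemma 1 are used, which gives the last statement of the theorem.

(i) *The end of the descent.* Let $t_*$ be the least $t\ge1/\mathcal T$ with $\Phi(t)\le C_1ct$. By Lemma 2, $t_*\le t^\dagger$ and

$$\lambda\Phi(t_*)\lesssim c/\gamma\lesssim AM/\gamma. \tag{14}$$

(ii) *The start of the descent.* Let $t_1$ be the least point of $[1/\mathcal T,t_*]$ such that (8) holds throughout $(t_1,t_*)$. The inequality $\Phi(t)\ge ct$ holds on $[1/\mathcal T,t_*)$, and $1/\mathcal T\le2/\kappa$. By continuity, at least one of the following holds:

$$\text{(a)}\ \ t_1\le\frac8{\eta\kappa},\qquad\qquad\text{(b)}\ \ \lambda\Phi(t_1)\ge\eta^2\delta M.$$

Let $j$ be the number of poles in $|s|\le t_1$. By Lemma 2(ii), $j\ge1$. We claim that

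$$\lambda\Phi(t_1)\gtrsim MA^{-j}. \tag{15}$$

In case (a), we have $t_1\mathcal T\lesssim A$ and $\nu\le j$ below $t_1$, so (15) follows from Lemma 2(iii). In case (b), it follows from $\delta\ge1/(8A)$ and $A\ge\frac12$.

(iii) *Counting.* The corners split $(t_1,t_*)$ into at most $2n+1$ intervals, on each of which $\nu$ is constant. Applying Lemma 3 at the geometric midpoint of an interval gives the following.

- If $\nu\le0$, then $\Phi$ does not decrease.
- If $\nu\ge2$, the ratio of the endpoints is at most $B^2$, so $\Phi$ falls by a factor $\mathcal O(1)$.
- If $\nu=1$, the ratio is at most $(B/\delta)^2$, so $\Phi$ falls by a factor $\mathcal O(A^2)$.

There is one refinement. Suppose $\nu=1$ on an interval and no corner lies below it. Applying Lemma 3 near its left endpoint shows that $\Phi$ falls by a factor of only $\mathcal O(A)$.

Between two intervals with $\nu=1$ there is at least one corner, and there are equally many poles and zeros. So there is at least one pole between them. Hence at most $n-j+1$ intervals have $\nu=1$. We distinguish three cases.

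- Suppose $j\ge2$. Together with (15), the total exponent of $A$ is at most $j+2(n-j+1)\le2n$.
- Suppose $j=1$ and at most $n-1$ intervals have $\nu=1$. The total exponent is at most $2n-1$.
- Suppose $j=1$ and $n$ intervals have $\nu=1$. Then the only pole below the first of them is $s=0$. Since $\nu=1$, no zero lies below it either, so the refinement applies. The total exponent is at most $1+1+2(n-1)=2n$.

In every case $\lambda\Phi(t_*)\gtrsim MA^{-2n}$. With (14), this gives $A^{2n+1}\gtrsim\gamma$ and proves Theorem 1.

(iv) *Corollary 1(ii).* Let $m\to0$ with the method fixed. The function $\Phi$ does not depend on $m$, and $\Phi(t)\to\infty$ as $t\to0$. For small $m$, both $\Phi(t)>C_1ct$ and $\lambda\Phi(t)>\eta^2\delta M$ hold on $(0,16/(\eta\kappa)]$. So (a) fails and (b) holds.

In case (b), the argument uses $A$ only through $A\ge\frac12$, $c\le2AM$ and $\delta\ge1/(8A)$. These also hold with $A=p/M$. Therefore $D+m\gtrsim M\gamma^{1/(2n+1)}$ for all small $m$. ∎

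### E. Proof of Theorem 2

Put $\bar c=4M/\beta$, $t_0=\zeta\omega_1=\beta\zeta^{2n-1}$ and $\varrho=1-\varepsilon$. Then

$$\varepsilon\le\frac m{4\bar c},\qquad\varepsilon\le\beta t_0\le\frac1{2^{30}n^2\gamma},\qquad K(1+s)=\frac M\beta+\sum_{j=0}^{n-1}\frac M{s+\omega_j}. \tag{16}$$

Throughout, $s=z-1$ and $t=|s|$. For $|z|\ge\varrho$, we have $\operatorname{Re}s\ge-t^2/2-\varepsilon$. Since $4\varepsilon\le\omega_j\le\frac12$ for $j\ge1$, it follows that

$$|s+\omega_j|^2\ge\tfrac12(t^2+\omega_j^2)\qquad(0\le j<n). \tag{17}$$

If also $0<t\le t_0$, then

$$|K(z)|\ge\frac Mt-\frac{2nM}{\omega_1}\ge\frac M{2t}. \tag{18}$$

**(i) An input-output formulation.** Let

$$F(\mathbf x)=\tilde f(\mathbf x^*+\mathbf x)-\tilde f(\mathbf x^*)-\langle\nabla\tilde f(\mathbf x^*),\mathbf x\rangle,\qquad F_\tau=\tau F+(1-\tau)\tfrac m2|\cdot|^2$$

for $\tau\in[0,1]$. Fix symmetric matrices $\mathbf E_k$ of norm at most $M/2$. For $k\ge0$, consider the system

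$$\bar c\,\mathbf v_k+\mathbf e_k+\mathbf g_k+\mathbf u_k=\boldsymbol\iota_k, \tag{19}$$

where $\mathbf v_k=\mathbf x_{k+1}-\mathbf x_k$, $\mathbf e_k=\tau\mathbf E_k\mathbf v_k$ and $\mathbf g_k=\nabla F_\tau(\mathbf x_k)$. Here $\mathbf u$ is the output of the dual update of Algorithm 1, driven by $\mathbf L\mathbf x$ from the zero state. We set $\mathbf x_0=0$ and extend all sequences by zero to $k<0$. The input $\boldsymbol\iota_0,\dots,\boldsymbol\iota_k$ determines $\mathbf x_{k+1}$.

Define $\|\mathbf x\|^2=\sum_k\varrho^{-2k}|\mathbf x_k|^2$ and $\hat{\mathbf x}(z)=\sum_k\mathbf x_kz^{-k}$. Let $\int$ denote the mean over the circle $|z|=\varrho$. Parseval's identity gives $\|\mathbf v\|^2=\int t^2|\hat{\mathbf x}|^2$.

In steps (ii)–(iv), we prove that, for every $\tau$,

$$\|\boldsymbol\iota\|,\|\mathbf x\|<\infty\quad\Longrightarrow\quad\|\mathbf x\|\le\frac3{M\varepsilon}\|\boldsymbol\iota\|. \tag{20}$$

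Under this hypothesis, (19) shows that $\|\mathbf u\|<\infty$. Transforming the difference equation linking $\mathbf u$ and $\mathbf L\mathbf x$ gives $\hat{\mathbf u}=K\mathbf L\hat{\mathbf x}$ almost everywhere on the circle, which contains no pole of $K$.

**(ii) The multiplier.** On $|z|=\varrho$, let $\tilde t=\min\{t,\beta\}\ge\varepsilon$ and

$$a(z)=\frac18\sum_{l\ge1}\frac{|z^l-1|^2}{(l+1/\beta)^2}.$$

We claim that

$$\tilde t/256\le a\le\tilde t/2. \tag{21}$$

The upper bound follows from $|z^l-1|\le\min\{lt,2\}$ by comparing sums with integrals.

For the lower bound, let $T=\lceil4/\tilde t\rceil\le5/\tilde t$. Then $|\sum_{l=1}^Tz^l|\le2/t\le T/2$, so $\sum_{l=1}^T|z^l-1|^2\ge T/4$ by the Cauchy–Schwarz inequality. Also $l+1/\beta\le5T/4$ for $l\le T$. Hence $a\ge1/(50T)$, which proves (21).

Set $a'=a+2\beta\varepsilon$ and $W=a'+\beta s$. Then $a\le a'\le2a\le\tilde t$ and $|W|\le t$.

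The function $F_\tau$ is $m$-strongly convex and $M$-smooth. For all $k,l$, therefore,

$$\langle\mathbf g_{k+l}-\mathbf g_k,\mathbf x_{k+l}-\mathbf x_k\rangle\ge\tfrac m2|\mathbf x_{k+l}-\mathbf x_k|^2+\tfrac1{2M}|\mathbf g_{k+l}-\mathbf g_k|^2.$$

Multiply by $\varrho^{-2k}(l+1/\beta)^{-2}/8$ and sum over $k\in\mathbb Z$ and $l\ge1$. This gives

$$\int a\operatorname{Re}\langle\hat{\mathbf g},\hat{\mathbf x}\rangle\ge\int a\Big(\tfrac m2|\hat{\mathbf x}|^2+\tfrac1{2M}|\hat{\mathbf g}|^2\Big).$$

Next, we have

$$\langle\mathbf g_k,\mathbf v_k\rangle\ge F_\tau(\mathbf x_{k+1})-F_\tau(\mathbf x_k)-\tfrac M2|\mathbf v_k|^2,\qquad 0\le F_\tau(\mathbf x_k)\le\langle\mathbf g_k,\mathbf x_k\rangle.$$

Summing with weights $\varrho^{-2k}$ and using $1-\varrho^2\le2\varepsilon$ gives

$$\int\operatorname{Re}\langle\hat{\mathbf g},(s+2\varepsilon)\hat{\mathbf x}\rangle\ge-\tfrac M2\|\mathbf v\|^2.$$

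Combining the two bounds, we obtain

$$\int\operatorname{Re}\langle\hat{\mathbf g},W\hat{\mathbf x}\rangle\ge\int a\Big(\tfrac m2|\hat{\mathbf x}|^2+\tfrac1{2M}|\hat{\mathbf g}|^2\Big)-\tfrac{\beta M}2\|\mathbf v\|^2. \tag{22}$$

**(iii) The linear terms.** Since $a'\le\beta$ and $a'\le2a$, (16) gives

$$\operatorname{Re}(\bar cs\overline W)=\bar c(a'\operatorname{Re}s+\beta t^2)\ge2Mt^2-\tfrac m2a. \tag{23}$$

We now bound the terms of $\operatorname{Re}(K\overline W)$. First, $\operatorname{Re}W\ge a-\beta t^2/2$. On the circle, $\operatorname{Re}s<0$, so $|s+\omega_j|^2\le t^2+\omega_j^2$. With (17), for $j\ge1$,

$$\operatorname{Re}\frac{\overline W}{s+\omega_j}\ge a'\,\frac{\omega_j-\varepsilon-t^2/2}{|s+\omega_j|^2}-\frac{\beta t}{|s+\omega_j|}\ge\frac a2\cdot\frac{\omega_j}{t^2+\omega_j^2}-3\beta.$$

For $j=0$, the same computation and $a'\le t$ give $\operatorname{Re}(\overline W/s)\ge-3\beta-\varepsilon/t$. Therefore

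$$\frac{\operatorname{Re}(K\overline W)}M\ge\Big[\frac a\beta+\frac a2\sum_{j=1}^{n-1}\frac{\omega_j}{t^2+\omega_j^2}\Big]-\frac{t^2}2-3n\beta-\frac{\beta t_0}t.$$

The half-line $[t_0,\infty)$ is covered by $[\zeta\beta,\infty)$ and the intervals $[\zeta\omega_j,\omega_j/\zeta]$, $1\le j<n$. On the first set, (21) gives $a/\beta\ge\zeta/256$. On the $j$-th interval, we have $t\le\beta$ and $t\omega_j/(t^2+\omega_j^2)\ge\zeta/2$. So the bracket is at least $\zeta/1024=4n\beta$ whenever $t\ge t_0$. It follows that

$$\operatorname{Re}(K\overline W)\ge-\frac M2t^2-\frac{4n\beta t_0M}t\,\mathbb 1_{\{t<t_0\}}. \tag{24}$$

**(iv) Low frequencies and the estimate (20).** We absorb the last term of (24) into the term $|\hat{\mathbf g}|^2$ of (22). Let

$$\chi=\frac t{2^{20}nM}\,\mathbb 1_{\{t<t_0\}}.$$

By (21), $\chi\le a/(2M)$. Since $t_0\le\beta\zeta$, we have $3\chi\bar c^2\le M/4$, and in particular $3\chi\le1/(64M)$. By (19),

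$$\chi|\hat{\mathbf g}|^2\ge\tfrac\chi2|K\mathbf L\hat{\mathbf x}|^2-3\chi\big(\bar c^2t^2|\hat{\mathbf x}|^2+|\hat{\mathbf e}|^2+|\hat{\boldsymbol\iota}|^2\big).$$

For each eigenvalue $\mu\ge1/\gamma$ and each $t<t_0$, (18) and (16) give

$$\tfrac\chi2|\mu K|^2\ge\frac{\mu^2M}{2^{23}nt}\ge\mu\,\frac{4n\beta t_0M}t.$$

Decompose $\hat{\mathbf x}$ along the eigenspaces of $\mathbf L$. Using (24), $\mu\le1$ and $\|\mathbf e\|\le\frac M2\|\mathbf v\|$, we obtain

$$\int\Big(\operatorname{Re}\langle K\mathbf L\hat{\mathbf x},W\hat{\mathbf x}\rangle+\frac a{2M}|\hat{\mathbf g}|^2\Big)\ge-\Big(\frac12+\frac14+\frac1{256}\Big)M\|\mathbf v\|^2-\frac{\|\boldsymbol\iota\|^2}M. \tag{25}$$

Now pair the transform of (19) with $W\hat{\mathbf x}$ and integrate. Since $|W|\le t$, the terms containing $\mathbf e$ and $\boldsymbol\iota$ are at most $(\frac M2\|\mathbf v\|+\|\boldsymbol\iota\|)\|\mathbf v\|$ in absolute value. With (22), (23) and (25), we get

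$$\tfrac M2\|\mathbf v\|^2\le\|\boldsymbol\iota\|\,\|\mathbf v\|+\|\boldsymbol\iota\|^2/M.$$

Thus $\|\mathbf v\|\le3\|\boldsymbol\iota\|/M$. Since $t\ge\varepsilon$ on the circle, (20) follows.

**(v) The case $\tau=0$.** Here (19) is linear and time-invariant. On the eigenspace of $\mu$, its transfer function is $1/(\bar cs+m+\mu K)$. We show that it has no pole with $|z|\ge\varrho$.

For $\mu=0$, the only pole is $1-m/\bar c\in(0,\varrho)$. Let $\mu\in[1/\gamma,1]$, and suppose that $\bar cs+m+\mu K=0$ with $|z|\ge\varrho$.

If $s$ is not real, the imaginary part gives $\mu M\sum_j|s+\omega_j|^{-2}=\bar c$. Substituting this into the real part gives $2\bar c\operatorname{Re}s+\mu\bar c/4\le0$, so $\operatorname{Re}s\le-\mu/8$. By (17), it also gives $t^2\le2n\mu M/\bar c\le\mu/8$. Hence

$$|z|^2=1+2\operatorname{Re}s+t^2\le1-\frac1{8\gamma}<\varrho^2,$$

a contradiction.

If $s$ is real, then $s>0$, or $s\le-1$, or $-\varepsilon\le s<0$. The expression is positive in the first case and negative in the second. In the third, (18) gives $|\mu K|\ge M/(2\gamma\varepsilon)>\bar c\varepsilon+m$. None of these is possible.

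Therefore, for $\tau=0$, every input of finite norm gives $\|\mathbf x\|<\infty$.

**(vi) Continuation to $\tau=1$.** Suppose that, for some $\tau$, every input of finite norm gives $\|\mathbf x\|<\infty$. Let $\|\cdot\|_T$ denote the weighted norm over $k\le T$. Truncating the input and using causality and (20), we get

$$\|\mathbf x\|_{T+1}\le\frac3{M\varepsilon}\|\boldsymbol\iota\|_T$$

for every input and every $T$.

A solution for the parameter $\tau'$ is also a solution for $\tau$, with the input changed by

$$(\tau-\tau')\big(\mathbf E_k\mathbf v_k+\nabla F(\mathbf x_k)-m\mathbf x_k\big).$$

The truncated norm of this change is at most $2M|\tau-\tau'|\,\|\mathbf x\|_{T+1}$. For $|\tau-\tau'|\le\varepsilon/12$, it can be absorbed into the left side. Hence inputs of finite norm give $\|\mathbf x\|<\infty$ for $\tau'$ as well. Finitely many such steps reach $\tau=1$.

**(vii) Initial conditions.** Consider a run of Algorithm 1. The deviations $\mathbf x^k-\mathbf x^*$, $\mathbf q_0^k+\nabla\tilde f(\mathbf x^*)$ and $\mathbf q_j^k$ for $j\ge1$ satisfy the recursion in (19) with $\tau=1$ and zero input. The matrices $\mathbf E_k$ are the preconditioning matrices minus $\bar c\mathbf I$, and they have norm at most $M/2$ because $\bar c=D+M/2$.

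The initial dual deviations lie in the range of $\mathbf L$, and the numbers $1-\omega_j$ are distinct. Solving a Vandermonde system gives $\mathbf x_1,\dots,\mathbf x_n$ that steer the dual state from zero to these deviations. Append the run by setting $\mathbf x_{n+1+k}=\mathbf x^k-\mathbf x^*$. For $k\le n$, take $\mathbf E_k=0$ and define $\boldsymbol\iota_k$ by (19).

This input vanishes for $k>n$. Its norm is at most a constant, depending only on $n,m,M,\gamma$, times the initial deviations. Step (vi) and (20) now give the stated bound on $|\mathbf x^k-\mathbf x^*|$. Finally, (5) gives $1/\varepsilon\lesssim\kappa\gamma^{1/(2n+1)}+\gamma$. ∎
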